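# INFORMATION CONSISTENCY OF STOCHASTIC KRIGING WITH AN INEXACT LENGTH SCALE: SHARP LIMITS OVER STATIONARY KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that an inexact length scale limits the information consistency of stochastic kriging (SK) for every nonconstant continuous stationary kernel. Take $k$ uniformly random design points, a balanced allocation and known noise variances. Consistency for all mean functions in the reproducing kernel Hilbert space and all length scales converging to the reference value then requires a budget $k^{O(\log k)}$. If the information gain is polylogarithmic, it requires $k^{O(\log\log k)}$. Both ceilings are attained, while a standard periodic kernel allows only $O(k)$. With one replication per point and a length scale too long by a factor of at most $r$, the best worst-case Kullback-Leibler bound that any such kernel satisfies for all large $k$ is $\exp\{(1+o(1))\sqrt{2\log r\log k}\}$.

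## 1 INTRODUCTION

A stochastic simulation that is too slow to run at every input of interest is commonly replaced by a metamodel fitted to replicated runs at $k$ design points. *Stochastic kriging* (SK), due to Ankenman et al. (2010), builds such a metamodel from a Gaussian process (GP) prior. The analyst picks a kernel, plugs in a length scale that is never exactly right, and chooses the budget $B_k$, the total number of replications.

*Information consistency* asks that the Kullback-Leibler (KL) divergence between the true and the predicted distributions of the outputs be $o(k)$. Seeger et al. (2008) bounded this divergence using the reproducing kernel Hilbert space (RKHS) norm of the mean response and a log-determinant, called the regret term or information gain. Vakili et al. (2021) bounded the regret term through Mercer eigenvalues. Janz et al. (2026) have since found its exact worst-case order for algebraic, stretched-exponential and super-exponential spectral densities.

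Zhang and Chen (2021) carried the theory over to SK. Their Theorem 5 asserts information consistency for $B_k=O(k^b)$, where $b$ is restricted under polynomial eigendecay and arbitrary under exponential eigendecay. Following Wang and Shi (2014), they allow plugged-in hyper-parameters, of which they use only almost sure convergence. They conclude that more smoothness permits a larger budget. With an exactly known kernel one can indeed go much further, since a polylogarithmic regret term is $o(k)$ even for $B_k=\exp(k^c)$ with $c$ small.

Misspecified kernels have mostly been studied one family at a time. For Matérn kernels, Teckentrup (2020) treated estimated hyper-parameters, Sanz-Alonso (2026) separated the effects of the target and kernel length scales, and Wang (2026) analyzed sequential maximum likelihood. For the squared exponential kernel, van der Vaart and van Zanten (2011) proved slow rates for finitely smooth responses, and Karvonen and Oates (2026) documented its overconfidence. Berkenkamp et al. (2019) guarded against a wrong length scale by gradually shortening it. We know of no earlier lower bound on the cost of a wrong length scale that covers all stationary kernels.

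In this paper we prove such a bound for nonconstant continuous stationary kernels, uniformly random designs, balanced allocations and known noise variances. Let the length scale be too long by a factor of at most $r$. Up to normalization, let $R_k$ be the worst divergence over the unit ball of the RKHS, and let $G_k$ be the worst divergence at the zero function, which the regret term dominates. Unless $G_k$ is already at least a fixed fraction of $k$, Theorem 1 gives

$$\log B_k\le C\,\log R_k\,(\log G_k+\log\log R_k).$$

A small regret term therefore forces sensitivity to the length scale. We deduce the largest budgets compatible with consistency along all length scales converging to the reference value:

- $k^{O(\log k)}$ over all kernels, attained by spectral densities with log-normal tails;
- $k^{O(\log\log k)}$ over kernels with a polylogarithmic regret term, attained by the squared exponential kernel;
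- $k^{O(1)}$ for stretched-exponential spectral densities;
- $O(k)$ for a periodic kernel with exponential eigendecay, so convergence of the hyper-parameters does not suffice for the theorem of Zhang and Chen (2021).

For one replication per point we also find the optimal growth of $R_k$, including the constant in the exponent. The lower bounds concern length scales chosen independently of the outputs being scored. They do not apply to maximum likelihood on those same outputs.

Section 2 recalls SK and the identities we need. Section 3 proves the lower bounds and then matches them. Section 4 concludes.

## 2 A BRIEF REVIEW OF STOCHASTIC KRIGING AND ITS DIVERGENCE

Let $\mathscr X=[0,1]^d$. At each design point $x_i\in\mathscr X$ we run $n_i\ge1$ replications, and $B_k=\sum_{i\le k}n_i$. Given the design, the sample means are independent $\mathscr N(f_0(x_i),1/t_i)$ variables with precisions $t_i=n_i/\mathsf V(x_i)$. The variance function is known, and $0<\inf\mathsf V\le\sup\mathsf V<\infty$. Put $T_k=\sum_it_i$ and $\Sigma=\mathrm{diag}(1/t_i)$, and write $X$ for the design.

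A *kernel* will mean a function

$$K(x)=\int e^{\mathrm i\omega^\top x}S(d\omega),$$

where $S$ is a symmetric probability measure on $\mathbb R^d$. By Bochner's theorem, these are all the real continuous stationary covariance functions with unit variance. The measure $S$ need not have a density. Set $d_*=d$ if $K$ is isotropic, meaning invariant under orthogonal maps, and $d_*=1$ otherwise.

For a length scale $\ell>0$, let $K_\ell(x,x')=K((x-x')/\ell)$. Its complexified RKHS $\mathscr H_\ell$ on $\mathbb R^d$ consists of the functions

$$g(x)=\int e^{\mathrm i\omega^\top x/\ell}\psi(\omega)S(d\omega),\qquad \|g\|_{K_\ell}=\|\psi\|_S,$$

where $\|\cdot\|_S$ is the $L_2(S)$ norm. Restriction maps its unit ball onto that of the RKHS on $\mathscr X$. The reference length scale is $1$. The mean response $f_0$ is a real element of $\mathscr H_1$, with norm $\|f_0\|_K$.

The true law of the sample means is $p_0=\mathscr N(f_0(X),\Sigma)$, while SK with length scale $\ell$ predicts $p_\ell=\mathscr N(0,K_\ell(X,X)+\Sigma)$. Define

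$$A_\ell=\Sigma^{-1/2}K_\ell(X,X)\Sigma^{-1/2},\qquad q_\ell(f)=f(X)^*(K_\ell(X,X)+\Sigma)^{-1}f(X),$$

and let $\varphi(a)=\log(1+a)-a/(1+a)$, which increases on $[0,\infty)$. The *regret term* is $\log\det(I+A_\ell)$. The KL divergence between the two normal laws satisfies

$$2D[p_0,p_\ell]=\operatorname{tr}\varphi(A_\ell)+q_\ell(f_0).\tag{1}$$

Let $\mu_i$ and $\sigma_i^2$ be the SK predictor and predictive variance computed from $K_\ell$, the precisions $t_1,\dots,t_i$ and the noise-free values $f(x_1),\dots,f(x_i)$. Put $\mu_0=0$ and $\sigma_0^2=1$. The following identities are standard (Rasmussen and Williams 2006; Zhdanov and Kalnishkan 2013):

$$q_\ell(f)=\min_{g\in\mathscr H_\ell}\Big\{\|g\|_{K_\ell}^2+\sum_it_i|f(x_i)-g(x_i)|^2\Big\},\quad\text{with minimizer }\mu_k,\tag{2}$$

$$q_\ell(f)=\sum_i\frac{t_i|f(x_i)-\mu_{i-1}(x_i)|^2}{1+t_i\sigma_{i-1}^2(x_i)},\qquad \log\det(I+A_\ell)=\sum_i\log\big(1+t_i\sigma_{i-1}^2(x_i)\big).\tag{3}$$

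Neither term in (1) increases when a precision is lowered or a design point is deleted. For $q_\ell$ this follows from (2). For the trace it holds because $A_\ell$ has the same eigenvalues as $K_\ell(X,X)^{1/2}\Sigma^{-1}K_\ell(X,X)^{1/2}$.

## 3 MAIN RESULTS

The following assumption is in force unless a statement says that it holds for all designs.

**Assumption 1** The design points are independent and uniform on $\mathscr X$. The budget $B_k$ is nonrandom, and $n_i\ge c_0B_k/k$ for a fixed $c_0>0$. The $n_i$ may depend on the design points but not on the outputs.

Write $\Delta_k(f_0,\ell)=\mathrm E_XD[p_0,p_\ell]$. For $r>1$ define

$$G_k(r)=3+2\sup_{1\le\ell\le r}\Delta_k(0,\ell),\qquad R_k(r)=3+2\sup_{1\le\ell\le r}\ \sup_{\|f_0\|_K\le1}\Delta_k(f_0,\ell).$$

The summand $3$ only keeps iterated logarithms positive. We often abbreviate these quantities and the budget to $G$, $R$ and $B$. Note that $G\le R$. The first results assume

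$$G_k(r)\le10^{-4}r^{-d}k.\tag{4}$$

Constants may depend on $K$, $d$, $r$, $c_0$, the bounds on $\mathsf V$, and other fixed parameters. They never depend on $k$, on $B$, or on the variables $m$, $h$ and $W$ below.

In the proofs of Lemmas 1 and 2, and wherever (6) is used, we lower every precision to $t=c_0B/(k\sup\mathsf V)$. By monotonicity, and by separating real and imaginary parts, we still have

$$\mathrm E\operatorname{tr}\varphi(A_\ell)\le G,\qquad \mathrm E\,q_\ell(f)\le R\|f\|_K^2\qquad(f\in\mathscr H_1,\ 1\le\ell\le r).\tag{5}$$

Draw an index $\iota$ uniformly from $\{1,\dots,k\}$, and put $g=\mu_{\iota-1}$ and $\sigma^2=\sigma^2_{\iota-1}$. Each design point is independent of its predecessors, so (2) and (3) give

$$\mathrm E\|g\|_{K_\ell}^2\le \mathrm E\,q_\ell(f),\quad \mathrm E\!\int_{\mathscr X}\frac{t|f-g|^2}{1+t\sigma^2}=\frac{\mathrm E\,q_\ell(f)}k,\quad \mathrm E\!\int_{\mathscr X}\log(1+t\sigma^2)\le1+\frac{\mathrm E\operatorname{tr}\varphi(A_\ell)}k.\tag{6}$$

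The argument compares two facts. The spectrum must fall to about $1/B$ by frequency $G^{1/d_*}$, yet it can lose only a factor of about $R$ under each dilation by $r$. The next two lemmas make these statements precise for an arbitrary $S$. Partition $\mathbb R^d$ into half-open cubes of side $1/d$, called *cells*.

**Lemma 1** There is a constant $C_1\ge1$ such that, under (4), every Borel set $Q\subset\{|\omega|>C_1G^{1/d_*}\}$ lying within one cell satisfies $S(Q)\le CR/B$.

*Proof.* Let $k'=\lfloor kr^{-d}\rfloor$, so that $k'\ge kr^{-d}/2$ by (4). Let $Z=(z_1,\dots,z_{k'})$ be independent uniform points of $\mathscr Z=[0,1/r]^d$, and put $M=tK_1(Z,Z)$.

For $1\le\ell\le r$ we have $K_\ell(X,X)=K_1(X/\ell,X/\ell)$. The number of points $x_i/\ell$ in $\mathscr Z$ is binomial with mean at least $k'$, so it is at least $k'$ with probability at least $1/2$. Given this event, the first $k'$ such points are distributed as $Z$. Deleting the other points in (5) gives

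$$\mathrm E\operatorname{tr}\varphi(M)\le2G,\qquad t\,\mathrm E\big[f(\ell Z)^*(I+M)^{-1}f(\ell Z)\big]\le2R\|f\|_K^2.\tag{7}$$

Suppose $w=S(Q)>0$, and take $f(x)=w^{-1/2}\int_Qe^{\mathrm i\omega^\top x}S(d\omega)$. Since $Q$ has diameter at most $d^{-1/2}$ and $\cos1>1/2$, we have $w/4\le|f(x)|^2\le w$ for $|x|\le\sqrt d$.

Let $\ell$ be uniform on $[1,r]$. Let $O$ be an independent uniformly random orthogonal matrix if $K$ is isotropic, and the identity otherwise. In either case $\|f(O\,\cdot)\|_K=1$. Put $b=(f(\ell Oz_j))_{j\le k'}$ and $F=\mathrm E_{\ell,O}[bb^*]$.

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalues above $1$, and let $N$ be its rank. Then $\mathrm EN\le2G/\varphi(1)\le11G$ and $(I+M)^{-1}\succeq(I-\Pi)/2$. Averaging (7) and applying the Cauchy-Schwarz inequality yields

$$2R\ge\frac t2\,\mathrm E(\operatorname{tr}F-\operatorname{tr}\Pi F)\ge\frac t2\Big(\frac{k'w}4-\sqrt{11G\,\mathrm E\operatorname{tr}F^2}\Big).\tag{8}$$

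Form $b'$ from the same $Z$ and an independent copy $(\ell',O')$. Then $\mathrm E\operatorname{tr}F^2=\mathrm E|b'^*b|^2$. Given $(\ell,O,\ell',O')$, the inner product is a sum of $k'$ independent terms of modulus at most $w$. Each has mean

$$w\,\mathrm E_{\omega,\omega'}\,\chi(\ell O^\top\omega-\ell'O'^\top\omega').$$

Here $\omega,\omega'$ are independent with law $S(\cdot\mid Q)$, and $\chi$ is the characteristic function of the uniform law on $\mathscr Z$. Thus $|\chi(a)|^2\le\prod_j\min(1,4r^2/a_j^2)$, and each factor is integrable.

Given $\omega$, some coordinate of $\ell O^\top\omega$ has density at most $C/|\omega|$ in the nonisotropic case. In the isotropic case the whole vector has density at most $C/|\omega|^d$. Jensen's inequality therefore gives

$$\mathrm E\operatorname{tr}F^2\le k'w^2+\frac{C(k'w)^2}{C_1^{d_*}G}.$$

Since $G/k'\le2\cdot10^{-4}$, a large $C_1$ makes the square root in (8) at most $k'w/8$. Hence $w\le32R/(tk')\le CR/B$. □

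Frequencies are not orthogonal on a bounded domain, and (6) controls the error well only on part of that domain. We therefore probe the spectrum by finite differences, which use few function values. For an integer $m\ge1$ and a cutoff $W$, let

$$v(h)=\int_{|\omega|\le W}\sin^{2m}(h\omega_1/2)\,S(d\omega).$$

Let $\bar v(h)$ be the same integral over all of $\mathbb R^d$.

**Lemma 2** There is a constant $C_2\ge1$ such that, under (4), for all $W\ge C_1G^{1/d_*}$, $m\ge1$ and $0<h\le1/(4m)$,

$$v(h)\le C_2R\,v(h/r)+e^{C_2m}W^dR^2/B.\tag{9}$$

*Proof.* Assume $v(h)>0$. With $\pi_j=2^{-m}\binom mj$ and $e_1$ the first coordinate vector, define

$$Uf(x)=\sum_{j=0}^m(-1)^j\pi_jf(x+jhe_1).$$

This operator multiplies $e^{\mathrm i\omega^\top x}$ by $u(\omega)=((1-e^{\mathrm ih\omega_1})/2)^m$, and $|u(\omega)|^2=\sin^{2m}(h\omega_1/2)$.

Let $y$ be uniform on $[0,1/4]^d$ and $y'$ uniform on $[0,1/(4dW)]^d$, independently of each other and of $(X,\iota)$. The points $z_j=y+y'+jhe_1$, $0\le j\le m$, lie in $\mathscr X$. Define

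$$f_y(x)=v(h)^{-1/2}\int_{|\omega|\le W}e^{\mathrm i\omega^\top(x-y)}\,\overline{u(\omega)}\,S(d\omega).$$

Then $\|f_y\|_K=1$. Since $|\omega^\top y'|\le1/4$ for $|\omega|\le W$,

$$\operatorname{Re}Uf_y(z_0)=v(h)^{-1/2}\int_{|\omega|\le W}\cos(\omega^\top y')\,|u(\omega)|^2S(d\omega)\ge\tfrac12\sqrt{v(h)}.\tag{10}$$

Take $g$ and $\sigma^2$ from (6) with $f=f_y$ and $\ell=r$. The function $g$ does not depend on $y'$, and $\sigma^2$ depends on neither $y$ nor $y'$.

Let $\psi$ represent $g$ in $\mathscr H_r$. Write $g=g_1+g_2$ by restricting $\psi$ to $\{|\omega|\le W\}$ and to its complement $\Omega$. The Cauchy-Schwarz inequality gives $|Ug_1|^2\le\|g\|_{K_r}^2v(h/r)$ everywhere.

For $g_2$ we use the usual majorant argument for large-sieve inequalities. Dominating the indicator of $\mathscr X$ by a multiple of the standard normal density gives

$$\int_{\mathscr X}|g_2|^2\le C\iint_{\Omega\times\Omega}e^{-|\omega-\omega'|^2/(2r^2)}|\psi(\omega)\psi(\omega')|\,S(d\omega)S(d\omega')\le\frac{CR}B\|g\|_{K_r}^2.$$

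The last step uses $2|\psi(\omega)\psi(\omega')|\le|\psi(\omega)|^2+|\psi(\omega')|^2$ and then sums the bound of Lemma 1 over the cells.

Now consider

$$\xi_1=\|g\|_{K_r}^2,\quad \xi_2=\sum_{j=0}^m\log\big(1+t\sigma^2(z_j)\big),\quad \xi_3=\sum_{j=0}^m\pi_j\Big(\frac{|f_y-g|^2}{1+t\sigma^2}+|g_2|^2\Big)(z_j).$$

Apply (5) and (6), integrating first over $y$ for $\xi_2$ and first over $y'$ for $\xi_3$. This gives

$$\mathrm E\xi_1\le R,\qquad \mathrm E\xi_2\le2\cdot4^d(m+1),\qquad \mathrm E\xi_3\le CW^dR^2/B.$$

By Markov's inequality, there is an outcome at which all three variables are at most four times these bounds. At that outcome, (10) and the decomposition $f_y=g_1+(f_y-g)+g_2$ give

$$v(h)/4\le3\xi_1v(h/r)+3e^{\xi_2}\xi_3,$$

which proves (9). □

Suppose that $K$ is nonconstant. After relabeling coordinates, there is a $w_0\ge1$ for which the set $\{|\omega_1|\ge1/w_0,\ |\omega|\le w_0\}$ has positive $S$-measure. Integrating over this set gives a constant $C_3\ge1$ such that

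$$\bar v(h)\ge v(h)\ge(h/C_3)^{2m}\qquad\text{for }W\ge w_0,\quad 0<h\le h_0:=\frac1{4mw_0}.\tag{11}$$

**Theorem 1** Let $K$ be nonconstant, $r>1$ and $0<\delta<1$. Under Assumption 1, there is a constant $C$ such that, whenever (4) holds,

$$\log B_k\le\log R_k(r)\left(\frac{1+\delta}{d_*\log r}\log G_k(r)+C\log\log R_k(r)\right).\tag{12}$$

*Proof.* Take $W=w_0C_1G^{1/d_*}$ and $\Lambda=C_2R\ge3$. Iterating (9) $J$ times gives

$$v(h_0)\le\Lambda^J\big(v(h_0r^{-J})+e^{C_2m}W^dR^2/B\big).$$

Use $v(h)\le(hW)^{2m}$ on the right and (11) on the left to obtain

$$1\le\Lambda^J(C_3Wr^{-J})^{2m}+\Lambda^J(Cm)^{2m}W^dR^2/B.\tag{13}$$

Choose

$$J=\left\lceil\frac{(1+\delta)\log(C_3W)}{\log r}\right\rceil,\qquad m=\left\lceil\frac{\log(2\Lambda)}{\delta\log r}\right\rceil.$$

Then $C_3Wr^{-J}\le r^{-\delta J/2}$. The first term in (13) is therefore at most $(\Lambda r^{-\delta m})^J\le1/2$, and so

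$$\log B\le J\log\Lambda+2m\log(Cm)+d\log W+2\log R+\log2.$$

Finally, $J\le(1+\delta)\log G/(d_*\log r)+C$, $\log\Lambda\le\log R+C$, $m\le C\log R$ and $G\le R$. Substituting these bounds gives (12). □

We now turn to the budget.

**Definition 1**

1. SK is *stably information consistent* if $\Delta_k(f_0,\ell_k)/k\to0$ for every real $f_0\in\mathscr H_1$ and every nonrandom sequence $\ell_k\to1$.
2. A kernel has a *polylogarithmic regret term* if, for some $C$ and $\beta$, we have $\log\det(I+A_1)\le C\log^\beta(2+T_k)$ for all designs in $\mathscr X$ and all precisions.

Any consistency theorem that asks only for almost sure convergence of the length scale implies the first property. The exponential eigendecay kernels of Zhang and Chen (2021) have the second property, by their Corollary 3.

**Lemma 3** If SK is stably information consistent, there is an $r\in(1,2]$ such that $R_k(r)=O(k)$ and (4) holds for all large $k$.

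*Proof.* Suppose not. Then for each $j\ge1$, infinitely many $k$ satisfy

$$G_k(1+1/j)>10^{-4}2^{-d}k\qquad\text{or}\qquad R_k(1+1/j)>jk.$$

Choose such indices $k_1<k_2<\cdots$, with length scales $\ell_{k_j}\in[1,1+1/j]$ witnessing the inequalities. Put $\ell_k=1$ for all other $k$.

Stable consistency gives $\Delta_k(0,\ell_k)=o(k)$. It also makes the continuous seminorms $f\mapsto(\mathrm E\,q_{\ell_k}(f)/k)^{1/2}$ pointwise bounded on $\mathscr H_1$. By the Banach-Steinhaus theorem, they are uniformly bounded on the unit ball. In view of (1), neither inequality can be witnessed for large $j$, a contradiction. □

**Corollary 2** Let $K$ be nonconstant, and let SK be stably information consistent under Assumption 1. Then $\log B_k=O(\log^2k)$. If $K$ has a polylogarithmic regret term, then $\log B_k=O(\log k\,\log\log k)$.

*Proof.* Lemma 3 and Theorem 1 give

$$\log B_k\le C\log k\,(\log G_k+\log\log k).$$

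The first claim follows from $G_k\le k$. For the second, note that $K_\ell(X,X)=K_1(X/\ell,X/\ell)$ and $X/\ell\subset\mathscr X$ when $\ell\ge1$. Hence $\log G_k=O(\log\log B_k)$, which is $O(\log\log k)$ by the first claim. □

The next lemma supplies matching upper bounds. Its split into a low-rank part and a small remainder follows Vakili et al. (2021) and Janz et al. (2026).

**Lemma 4** Let $r>1$ and $T\ge\max(3,T_k)$, and let $W$ satisfy $S(|\omega|>W)\le1/(T\log T)$. Put

$$\gamma=(W+\log T)^d\log T,\qquad \bar q=\sup_{1/r\le\ell\le r}q_\ell(f_0).$$

The following hold for all designs and allocations, with suprema over $1/r\le\ell\le r$.

1. $\sup_\ell\log\det(I+A_\ell)\le C\gamma$.
2. $\mathrm E_{p_0}\sup_\ell|\log(p_0/p_\ell)|\le C\big(\gamma+\bar q+\sqrt{k\bar q}+k/\log T\big)$.
3. If $S$ has a positive density $s$, then $\bar q\le\|f_0\|_K^2\big(1+r^d\sup_\ell\sup_{|\omega|\le W}s(\omega)/s(\ell\omega)\big)$.

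*Proof.* Let $m=\lceil C(W+\log T)\rceil$ with $C$ large. For $|\omega|\le W$ and $x\in\mathscr X$, the Taylor polynomial of $e^{\mathrm i\omega^\top x/\ell}$ of degree $m-1$ has error at most $(r\sqrt dW)^m/m!\le1/T$.

Consequently the feature map $x\mapsto e^{\mathrm i\omega^\top x/\ell}\in L_2(S)$ is a sum of two maps. One is a polynomial in $x$ of degree below $m$, with norm at most $2$. The other has squared norm at most $2/(T\log T)$.

Let $\Pi$ project onto $\{(\sqrt{t_i}P(x_i))_i:\deg P<m\}$. It does not depend on $\ell$, and its rank is at most $m^d$. The decomposition gives

$$A_\ell\preceq8T\Pi+E_\ell,\qquad E_\ell\succeq0,\qquad \operatorname{tr}E_\ell\le4/\log T.$$

Thus $\log\det(I+A_\ell)\le m^d\log(1+8T)+4/\log T$, which proves part 1.

For part 2, let $z\sim\mathscr N(0,I)$ be the standardized errors and $b=\Sigma^{-1/2}f_0(X)$. Then

$$2\log(p_0/p_\ell)=\log\det(I+A_\ell)+q_\ell(f_0)+2b^\top(I+A_\ell)^{-1}z-z^\top A_\ell(I+A_\ell)^{-1}z.$$

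The third term has modulus at most $2\sqrt{\bar q}\,|z|$. By operator monotonicity of $a/(1+a)$, the final quadratic form lies between $0$ and $|\Pi z|^2+4|z|^2/\log T$. Taking expectations proves part 2.

For part 3, let $\psi$ represent $f_0$, and insert $g(x)=\int_{|\omega|\le W}e^{\mathrm i\omega^\top x}\psi(\omega)s(\omega)\,d\omega$ into (2). The Cauchy-Schwarz inequality gives $T\sup|f_0-g|^2\le\|f_0\|_K^2$. Since $K_\ell$ has spectral density $\ell^ds(\ell\omega)$,

$$\|g\|_{K_\ell}^2=\int_{|\omega|\le W}|\psi(\omega)|^2\frac{s(\omega)^2}{\ell^ds(\ell\omega)}\,d\omega,$$

and the claim follows. □

**Definition 2** For $a>0$, the *log-normal kernel* is the isotropic kernel with spectral density $s(\omega)\propto\exp(-a\log^2\max(1,|\omega|))$.

For this kernel, $S(|\omega|>e^x)=\exp(-(a+o(1))x^2)$ as $x\to\infty$. Lemma 4 therefore applies with $\log W=(1+o(1))\sqrt{\log T/a}$. The ratio in its third part is at most $CW^{2a\log r}$. Hence

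$$\gamma\le\exp\Big\{\Big(\frac d{\sqrt a}+o(1)\Big)\sqrt{\log T}\Big\},\qquad \bar q\le\|f_0\|_K^2\exp\Big\{\big(2\sqrt a\log r+o(1)\big)\sqrt{\log T}\Big\}.\tag{14}$$

For every $a\ge d/(2\log r)$, this gives $\log G\,\log R\le(2+o(1))\,d\log r\,\log B$, within a factor $2$ of (12). Using all sample sizes at once removes that factor at the optimum.

**Theorem 3** Let Assumption 1 hold with one replication per point, and let $r>1$. Every nonconstant kernel satisfies

$$\liminf_{k\to\infty}\frac{\log R_k(r)}{\sqrt{\log k}}\ge\sqrt{d_*\log r},\qquad \limsup_{k\to\infty}\frac{\log R_k(r)}{\sqrt{\log k}}\ge\sqrt{2d_*\log r}.$$

The minimum of the limit superior is exactly $\sqrt{2d\log r}$ over nonconstant isotropic kernels, and exactly $\sqrt{2\log r}$ over all nonconstant kernels.

*Proof.* By (1), Lemma 4 and (14), the log-normal kernel with $a=d/(2\log r)$ has limit superior at most $\sqrt{2d\log r}$. Its one-dimensional version, applied to the first input coordinate, gives $\sqrt{2\log r}$. It remains to prove the two inequalities.

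Along any subsequence with $\log R_k=O(\sqrt{\log k})$, condition (4) eventually holds. The first inequality then follows from (12) and $G_k\le R_k$, on letting $\delta\to0$.

For the second, suppose that the limit superior is below a finite $\kappa$, and fix $\delta\in(0,1)$. For all large $k$, condition (4) holds, and

$$C_2R_k\le e^{\kappa\sqrt{\log k}},\qquad W_k:=e^{\kappa\sqrt{\log k}/d_*}\ge C_1G_k^{1/d_*}.$$

*Moments of the spectrum.* Apply Lemma 1 with sample size $2^jk$ to the shell $W_{2^jk}<|\omega|\le W_{2^{j+1}k}$. For large $k$ this gives

$$S(|\omega|>W_k)\le C\sum_{j\ge0}W_{2^{j+1}k}^d\frac{R_{2^jk}}{2^jk}\le k^{-1+\delta}.\tag{15}$$

Taking $k=\lfloor\exp(d_*^2x^2/\kappa^2)\rfloor$ shows that $S(|\omega|>e^x)\le Ce^{-\alpha x^2}$ for $x\ge0$, where $\alpha=(1-\delta)d_*^2/\kappa^2$. Therefore

$$\int|\omega|^{2m}S(d\omega)\le1+C\int_0^\infty2m\,e^{2mx-\alpha x^2}dx\le Cm\,e^{m^2/\alpha}.\tag{16}$$

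*Recursion with a varying sample size.* By (9) and (15), there is a $k_0$, independent of $m$ and $h$, such that

$$\bar v(h)\le e^{\kappa\sqrt{\log k}}\,\bar v(h/r)+2e^{C_2m}k^{-1+\delta}\qquad(k\ge k_0,\ 0<h\le h_0).\tag{17}$$

Put $L_j=\log\big(4e^{C_2m}/\bar v(h_0r^{-j})\big)$. By (11) and $\bar v\le1$, we have $m\le L_j<\infty$ and $L_0=O(m\log m)$.

For large $m$, apply (17) with $h=h_0r^{-j}$ and $k=\lceil e^{L_j/(1-\delta)}\rceil$. Its last term is then at most $\bar v(h)/2$, so

$$L_{j+1}\le L_j+\log2+\kappa\sqrt{\log k}\le L_j+\frac\kappa{1-\delta}\sqrt{L_j}.$$

It follows that $\sqrt{L_{j+1}}\le\sqrt{L_j}+\kappa/(2(1-\delta))$. With $J=\lceil m/(\alpha\log r)\rceil$ and $m\to\infty$, we obtain

$$\sqrt{L_J}\le\frac{\kappa m}{2(1-\delta)\alpha\log r}+o(m).$$

On the other hand, (16) gives $\bar v(h_0r^{-J})\le Cm\,r^{-2mJ}e^{m^2/\alpha}\le Cm\,e^{-m^2/\alpha}$. Thus $\sqrt{L_J}\ge m/\sqrt\alpha-o(m)$. Comparing the two bounds yields $\kappa^2\ge2(1-\delta)^{3/2}d_*\log r$. Let $\delta\to0$. □

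**Remark 1** Theorem 3 covers ordinary GP regression, in which the precisions stay bounded. It shows that no nonconstant stationary kernel retains a polylogarithmic worst-case divergence over any fixed range of overlong length scales. Kernels with a polylogarithmic regret term do much worse than the optimum. For them, (12) gives $R_k(r)\ge k^{c/\log\log k}$ for some $c>0$ and all large $k$.

We can now determine the admissible budgets exactly.

**Theorem 4** Under Assumption 1, the following statements hold.

1. Some nonconstant kernel makes SK stably information consistent if and only if $\log B_k=O(\log^2k)$.
2. If $s(\omega)\propto e^{-a|\omega|^p}$ with $a>0$ and $p>1$, SK is stably information consistent if and only if $\log B_k=O(\log k\,\log\log k)$.
3. If $s(\omega)\propto e^{-a|\omega|^p}$ with $a>0$ and $0<p\le1$, SK is stably information consistent if and only if $\log B_k=O(\log k)$.
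4. If $d=1$ and $K(x)$ is $\cos(4\pi x)$ or $\exp(-2\sin^2(2\pi x))$, SK is stably information consistent if and only if $B_k=O(k)$. If $B_k/k\to\infty$, then $\Delta_k(f_0,\ell_k)/k\to\infty$ for $f_0(x)=\cos(4\pi x)$ and $\ell_k=1+(k/B_k)^{1/4}$.

In parts 1 to 3, sufficiency holds in a stronger form. There is an $r>1$ such that, for every real $f_0\in\mathscr H_1$ and uniformly over all designs and allocations of $B_k$,

$$k^{-1}\,\mathrm E_{p_0}\sup_{1/r\le\ell\le r}|\log(p_0/p_\ell)|\to0.\tag{18}$$

*Proof.* Take $T=3+B_k/\inf\mathsf V$. By Lemma 4, (18) follows once $\gamma$ and $\bar q$ are $o(k)$.

*Part 1.* Necessity is Corollary 2. If $\log T\le b\log^2k$ for large $k$, use the log-normal kernel with $a=4d^2b$, and choose $r>1$ with $4\sqrt{ab}\log r\le1$. Then (14) bounds both $\gamma$ and $\bar q$ by $k^{1/2+o(1)}$.

In parts 2 and 3, Lemma 4 applies for large $T$ with $W=(3\log T/a)^{1/p}$. These kernels therefore have a polylogarithmic regret term, and $\gamma=o(k)$ under the stated budgets.

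*Part 2.* Necessity is again Corollary 2. For sufficiency we approximate $f_0$ by matching its Taylor coefficients. Let $r\le2$. The constants in this part do not depend on $r$.

Let $P$ be a polynomial of degree at most $m$, and put $\rho=m^{1/p}$. On $[-\rho,\rho]^d$ we have $s\ge C^{-m}$. Expand $P(\rho\,\cdot)$ in products of Legendre polynomials. The $j$th Legendre polynomial is bounded at a real $x$ by $(2\max(1,|x|))^j$, so

$$|P(\omega)|\le C^m\max(1,|\omega|/\rho)^m\|P\|_S.$$

Moreover,

$$\int|\omega|^{2m}S(d\omega)=a^{-2m/p}\frac{\Gamma((2m+d)/p)}{\Gamma(d/p)}\le C^m\rho^{2m}.\tag{19}$$

Together these give $\|P(2\,\cdot)\|_S\le C^m\|P\|_S$.

Now $\ell^d\|P(\ell\,\cdot)\|_S^2$ is proportional to $\int|P(\omega)|^2e^{-a\ell^{-p}|\omega|^p}d\omega$, which is decreasing and log-convex in $\ell^{-p}$. Interpolating between $\ell=1$ and $\ell=2$, and using monotonicity for $\ell<1$, we get

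$$\|P(\ell\,\cdot)\|_S\le Ce^{C(r-1)m}\|P\|_S\qquad(1/r\le\ell\le r).$$

Let $\psi$ represent $f_0$. By the Riesz representation theorem, there is a $\psi'$ with $\|\psi'\|_S\le Ce^{C(r-1)m}\|f_0\|_K$ such that

$$\int P(\omega)\psi'(\omega)\,S(d\omega)=\int P(\ell\omega)\psi(\omega)\,S(d\omega)\qquad(\deg P\le m).$$

The function $g(x)=\int e^{\mathrm i\omega^\top x/\ell}\psi'(\omega)S(d\omega)$ thus has the same Taylor polynomial of degree $m$ at the origin as $f_0$. By (19),

$$\sup_{\mathscr X}|f_0-g|\le\frac{C^m\rho^m}{m!}\|f_0\|_K\le C^mm^{-(1-1/p)m}\|f_0\|_K.$$

For $m=\lceil\frac p{p-1}\log T/\log\log T\rceil$, the right-hand side is $T^{-1+o(1)}\|f_0\|_K$. Hence (2) gives $\bar q\le Ce^{C(r-1)m}\|f_0\|_K^2$. The budget condition makes $m=O(\log k)$, so $\bar q=o(k)$ for $r$ close enough to $1$.

*Part 3.* Lemma 4 gives $\bar q\le CT^{3(r^p-1)}\|f_0\|_K^2$. For a polynomial budget, this is $o(k)$ when $r$ is close enough to $1$.

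For necessity, take $r$ from Lemma 3. Let $\rho=m^{1/p}\ge m$ and $h=1/(4\rho)$. Integrating over $[\rho,\rho+1]\times[0,1]^{d-1}$ shows that $\bar v(h)\ge C_4^{-m}$ for some $C_4\ge2$. Next split

$$\bar v(h/r)=\int\sin^{2m}(h\omega_1/2)\,r^ds(r\omega)\,d\omega$$

at $|\omega|=\rho/C_4$. The inner part is at most $C_4^{-2m}\le C_4^{-m}\bar v(h)$. On the outer part, $s(r\omega)\le s(\omega)\exp(-a(r^p-1)m/C_4^p)$. Hence $\bar v(h/r)\le Ce^{-cm}\bar v(h)$ for some $c>0$.

Apply Lemma 2 with $m=\lceil2c^{-1}\log k\rceil$ and $W=C_1k$. For large $k$ we have $S(|\omega|>W)\le C_4^{-m}/2$, so $v(h)\ge\bar v(h)/2$. Since $R_k=O(k)$, (9) becomes

$$\bar v(h)/2\le Ck^{-1}\bar v(h)+Ce^{C_2m}k^{d+2}/B_k.$$

It follows that $B_k\le C(C_4e^{C_2})^mk^{d+2}=k^{O(1)}$.

*Part 4.* Both spectral measures have exponentially small tails, so the regret term is polylogarithmic, uniformly over $1/2\le\ell\le2$, by Lemma 4. If $B_k=O(k)$, inserting $g=f_0(\cdot/\ell_k)$ into (2) gives

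$$q_{\ell_k}(f_0)\le\|f_0\|_K^2+T\sup_{\mathscr X}|f_0-f_0(\cdot/\ell_k)|^2=o(k).$$

Conversely, both spectral measures have atoms at $\pm4\pi$, so $f_0(x)=\cos(4\pi x)$ lies in $\mathscr H_1$. Let $1\le\ell\le3/2$, and take $g$ and $\sigma^2$ from (6). Since

$$\log(1+t|f_0-g|^2)\le\log(1+t\sigma^2)+\frac{t|f_0-g|^2}{1+t\sigma^2},$$

we have

$$\mathrm E\int_0^1\log(1+t|f_0-g|^2)\le1+2\Delta_k(f_0,\ell)/k.$$

The function $g$ has period $\ell/2$. For each $x\in[0,1/4]$, the error $|f_0-g|$ at $x$ or at $x+\ell/2$ is therefore at least

$$\tfrac12|f_0(x+\ell/2)-f_0(x)|=|\sin(\pi\ell)\sin(4\pi x+\pi\ell)|.$$

The intervals $[0,1/4]$ and $[\ell/2,\ell/2+1/4]$ are disjoint subsets of $[0,1]$, and $\sin^2(4\pi x+\pi\ell)\ge1/2$ on half of $[0,1/4]$. Hence

$$\tfrac18\log\big(1+\tfrac t2\sin^2(\pi\ell)\big)\le1+2\Delta_k(f_0,\ell)/k.$$

For the stated $\ell_k$, the left-hand side diverges when $B_k/k\to\infty$. If $B_k/k$ is merely unbounded, use these length scales along a subsequence on which it diverges, and put $\ell_k=1$ elsewhere. □

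**Remark 2** Assumption 2 of Zhang and Chen (2021) allows any polynomial budget. By part 3, this condition is exactly right for the rational quadratic kernel $(1+|x|^2)^{-(d+1)/2}$, which is the case $p=1$. By Corollary 2, its exponent can be raised to at most $O(\log\log k)$ for any nonconstant stationary kernel of exponential eigendecay. The squared exponential kernel, $p=2$, reaches that ceiling. The admissible budget is not monotone in smoothness, since the log-normal kernel is rougher than both and allows more than either.

**Remark 3** The kernels in part 4 are bounded and continuous in $\ell$. At $\ell=1$ they have uniformly bounded trigonometric eigenfunctions under Lebesgue measure, and exponential eigendecay. Thus Theorem 5 of Zhang and Chen (2021), read as a statement about every almost surely convergent estimator, fails for budgets of order $k^b$ with any $b>1$. The gap lies in the proof of their Lemma 1. There, convergence of the hyper-parameters is taken to imply that $K_{\hat\ell}(X,X)^{-1}K_1(X,X)$ approaches the identity, although these matrices grow and become arbitrarily ill-conditioned.

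In parts 1 to 3, (18) repairs the conclusion. It gives information consistency for every data-dependent estimator with values in $[1/r,r]$. It also gives $k^{-1}\log(p_0/p_{\hat\ell})\to0$ in probability for every consistent estimator.

## 4 CONCLUSIONS

For uniformly random, balanced experiments with known variances, a nonconstant continuous stationary kernel cannot combine a very small regret term with insensitivity to its length scale. This trade-off caps the budget for stable information consistency at $k^{O(\log k)}$, and at $k^{O(\log\log k)}$ when the regret term is polylogarithmic. Both ceilings are attained. Log-normal kernels attain the first, with a parameter depending on the implied constant. They also achieve the optimal constant for the limit superior in Theorem 3.

The lower bounds limit what can be deduced from convergence of the length scale alone. A likelihood maximizer over a set containing $\ell=1$ satisfies $p_{\hat\ell}\ge p_1$ on the data used to fit it, so it escapes them. Priors that mix over length scales are not covered either. We leave open the corresponding lower bounds for optimized designs and for length scales re-estimated sequentially from past outputs.
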